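# Partial Order Reduction against Proactive Opponents: Its Price and How to Pay It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamroga, Penczek, and Sidoruk (2021) gave a semantics of memoryless strategic ability in which asynchronous agents can block the system by miscoordinating. They stated that standard partial order reduction remains correct against both reactive and proactive opponents. We show that the proactive case has an unavoidable price, measured as the worst-case ratio between the size of the smallest structure preserving the semantics and the size of the standard reduced model.

If the coalition and the propositions are confined to one agent, the price is *exactly* the number of connected sets containing that agent in the communication graph. The lower bound is unconditional and applies to arbitrary Kripke structures. The matching upper bound comes from a construction that works for all coalitions. If, in addition, all choices are single events and the reduction selects connected groups of agents, the price is the number of bonds of the graph, up to a factor linear in the number of agents. We also give systems whose reduced models are linear while every correct structure is exponential.

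## 1 Introduction

**Strategic ability in asynchronous systems.** Alternating-time temporal logic (Alur, Henzinger, and Kupferman 2002; Schobbens 2004) describes what coalitions of agents can enforce. In an asynchronous multi-agent system (AMAS), interleaving often makes the model too large to verify. *Partial order reduction* (POR) counters this by exploring only some of the enabled events in each state (Peled 1994; Clarke, Grumberg, and Peled 1999). Jamroga et al. (2020) showed that POR for linear time also preserves non-nested, next-free strategic formulas under imperfect information and imperfect recall.

**Reactive and proactive opponents.** Jamroga, Penczek, and Sidoruk (2021), henceforth JPS, revised that framework in two ways that matter here. They added silent loops at the states where agents can miscoordinate. They also introduced *explicit control*, which lets an agent choose a set of events. *Reactive* opponents keep the system running whenever they can, while *proactive* ones are free to block it.

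Theorem 7.1 of JPS states that the same reduction works against both kinds. The reactive half is correct, but the proactive half is not (Example 3.4). This raises a quantitative question: how much of the reduction can be saved, by any method?

**Contribution.** We compare the standard reduced model, with $N$ states, to the smallest structure that preserves the proactive semantics. Let $G$ be a connected communication graph on $n\ge2$ agents.

1. For every coalition $A$, there is a correct structure with at most $2^{n-|A|}N$ states (Theorem 4.3).
2. Suppose that the coalition and the propositions are confined to one agent $c$. Then the optimal factor is exactly the number of connected vertex sets of $G$ containing $c$ (Theorem 3.7). If only submodels are allowed, $\Omega(N^n)$ states can be necessary for fixed $n$ (Proposition 5.3).
3. Suppose moreover that choices are single events, and that the reduction selects connected groups of agents. Then the optimal factor lies between $b/(n-1)$ and $b+1$, where $b$ is the number of bonds of $G$ (Theorem 6.1). On a star centered at $c$, explicit control thus raises the factor from at most $n$ to $2^{n-1}$.
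4. There are systems with $N=O(n)$ that require $2^{\Omega(n)}$ states. Furthermore, model checking a fixed objective can be $\Sigma_2^p$-complete even when the reduced model is part of the input (Section 7).

**Motivation.** A flaw in a reduction is usually repaired by strengthening its conditions, as Neele, Valmari, and Willemse (2021) did for stubborn sets. Our bounds show that no such repair can retain the efficiency claimed by JPS. They also tell the modeler which architectures keep the loss polynomial.

## 2 Asynchronous Agents and Their Abilities

We recall the framework of JPS.

### 2.1 Systems and Models

**Definition 2.1 (AMAS).** An *AMAS with explicit control* has agents $\mathit{Agt}=\{1,\dots,n\}$. Agent $i$ has:

- a finite set of local states, one of them initial;
- a finite set of events $\mathit{Evt}_i$;
- for each local state $l$, a nonempty set $R_i(l)$ of *choices*, each a nonempty subset of $\mathit{Evt}_i$;
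- a successor $T_i(l,\alpha)$ for each event $\alpha\in\bigcup R_i(l)$, in which case we say that $i$ *offers* $\alpha$ at $l$;
- its own propositions, evaluated in its local states.

The AMAS is *simple* if all choices are singletons.

The *owners* of $\alpha$ are the agents $i$ with $\alpha\in\mathit{Evt}_i$. An event is *inside* $U\subseteq\mathit{Agt}$ if all its owners are in $U$. It is *enabled* at a global state $g=(g^1,\dots,g^n)$ if all its owners offer it. Executing it moves the owners only, and leads to the state $T(g,\alpha)$.

The *model* $M$ consists of the states reachable from the initial state $\iota$. As in JPS, it must be *serial*: some event is enabled at each state. A *run* from $g$ is a finite or infinite sequence of events executable from $g$.

### 2.2 Strategies and Outcomes

Fix a set of agents $A$ and a set of propositions $\mathit{PV}$. A *strategy* $\sigma$ of a coalition $B\subseteq A$ assigns a choice $\sigma_i(l)\in R_i(l)$ to each local state $l$ of each $i\in B$. An event *agrees* with $\sigma$ at $g$ if it belongs to $\sigma_i(g^i)$ for each of its owners $i\in B$. A *$\sigma$-run* is a run whose events all agree with $\sigma$.

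**Definition 2.2 (Blocking).** A *selection* for $U$ at $g$ consists of a choice $\chi_i\in R_i(g^i)$ for each $i\in U$. It *follows* $\sigma$ if $\chi_i=\sigma_i(g^i)$ for all $i\in B\cap U$. It *refuses* $\alpha$ if $\alpha\notin\chi_i$ for some owner $i\in U$ of $\alpha$. The set $U$ *can block* at $g$ under $\sigma$ if some selection for $U$ at $g$ follows $\sigma$ and refuses all events inside $U$.

Note that a disabled event inside $U$ is refused by every selection for $U$.

The *proactive outcome* of $\sigma$ consists of the infinite paths from $\iota$ on which each step is either an event agreeing with $\sigma$, or a silent $\epsilon$-loop at a state where $\mathit{Agt}$ can block under $\sigma$. In the *reactive outcome*, the loop is taken only if no enabled event agrees with $\sigma$. No fairness is assumed.

Definition 4.3 of JPS can also be read as allowing the loop under every strategy once some selection blocks. Our proofs cover that reading too: omit the requirement that selections follow $\sigma$.

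The *label* of a state is the set of propositions of $\mathit{PV}$ true in it. The *trace* of a path or run is its sequence of labels, up to finite stuttering. For a finite run, the last label is repeated forever. We write $\mathit{Tr}(\sigma)$ for the traces of the proactive outcome. These are the traces of:

- the infinite $\sigma$-runs from $\iota$, and
- the finite $\sigma$-runs from $\iota$ after which $\mathit{Agt}$ can block under $\sigma$.

For the empty coalition, we write $\mathit{Tr}(\emptyset)$.

Formulas of sATL* are Boolean combinations of propositions and formulas $\langle\!\langle B\rangle\!\rangle\gamma$, where $B\subseteq A$ and $\gamma$ is a next-free LTL formula over $\mathit{PV}$. The formula $\langle\!\langle B\rangle\!\rangle\gamma$ holds if $B$ has a strategy $\sigma$ such that all traces in $\mathit{Tr}(\sigma)$ satisfy $\gamma$.

**Conventions for examples.** A *dummy* event is shared with another agent who offers it only in an unreachable local state. It models waiting for a message that never comes. An agent *terminates* by entering a state that offers only a dummy event. An agent is *asleep* if it has exactly two choices: a private event $\mathit{wake}$, and a dummy event.

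**Example 2.3 (Receipt).** A voter $c$ moves from *start* to *done* by a private event $\mathit{cast}$. There she offers only $\mathit{ack}$, which leads to a state *ok* with a private loop. Her states are labeled by their names. A printer $p$ is initially asleep. After waking, it is *ready* and offers only $\mathit{ack}$, as a loop.

The agents can block at $(\mathit{done},\mathit{asleep})$, and nowhere else. Hence $\langle\!\langle\emptyset\rangle\!\rangle\mathrm F\,\mathit{ok}$ is false against proactive opponents.

## 3 Reduced Models and Their Price

### 3.1 The Standard Reduction

An event is *invisible* if it has no owner in $A$ and never changes the label. Two events are *dependent* if they share an owner or are both visible.

**Definition 3.1 (Reduced model).** A *reduced model* $M'$ is generated from $\iota$ by executing, at each state $g$, only a nonempty set $E(g)$ of enabled events. The state is *full* if $E(g)$ contains all enabled events, and *partial* otherwise. We require:

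- **C1.** On a run from $g$, no event outside $E(g)$ that depends on an event of $E(g)$ occurs before an event of $E(g)$ has occurred.
- **C2.** If $g$ is partial, all events of $E(g)$ are invisible.
- **C3.** Every cycle of $M'$ contains a full state.

Silent loops are disregarded in these conditions. JPS retain them at all states of $M'$ that have them. We write $|M'|$ for the number of states, and $P(g)$ for the set of owners of the events in $E(g)$.

The next two lemmas are the standard arguments for POR (Peled 1994; Jamroga et al. 2020).

**Lemma 3.2.** *Let $g$ be partial, and let $\rho$ be a $\sigma$-run from $g$.*

*(a) If $\rho=\rho_1\alpha\rho_2$, where $\alpha$ is the first event from $E(g)$, then $\alpha\rho_1\rho_2$ is a $\sigma$-run with the same trace and, if finite, the same last state.*

*(b) If $\rho$ has no event from $E(g)$, then no agent of $P(g)$ moves in $\rho$. For each $\alpha\in E(g)$, the sequence $\alpha\rho$ is a $\sigma$-run with the same trace.*

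*In both cases, each visible event leads to the same label as before.*

*Proof.* By C1, an event that is neither in $E(g)$ nor preceded by a member of $E(g)$ has no owner in $P(g)$. So $\alpha$ stays enabled along such events and commutes with them. It is invisible by C2, so executing it first changes none of the labels along them. Agents of $A$ execute the same events from the same local states. ∎

**Lemma 3.3.** *For each infinite $\sigma$-run from $\iota$, there is an infinite $\sigma$-run of $M'$ with the same trace. For each finite $\sigma$-run from $\iota$ after which no enabled event agrees with $\sigma$, there is a $\sigma$-run of $M'$ with the same trace and last state.*

*Proof.* Walk through $M'$, keeping the unconsumed part $\rho$ of the run. At a full state, consume the first event of $\rho$. At a partial state, execute an event $\alpha$ given by Lemma 3.2.

For an infinite run, C3 gives infinitely many visits to full states, so every event is consumed. The visible events are consumed in their original order and lead to their original labels. All other steps are invisible, so the trace is preserved.

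For a finite run as in the statement, case (b) never arises: $\alpha$ would be enabled at the end and agree with $\sigma$. Thus every step consumes an event and preserves the last state. ∎

Lemma 3.3 confirms that $M'$ is correct against reactive opponents. The proactive case is different.

**Example 3.4 (Receipt).** Put $E(\iota)=\{\mathit{wake}\}$ and expand all other states fully. Conditions C1–C3 hold, but the only state with a silent loop is lost. The reduced model therefore satisfies $\langle\!\langle\emptyset\rangle\!\rangle\mathrm F\,\mathit{ok}$, contrary to item 2 of Theorem 7.1 in JPS. Their proof appends silent steps to a prefix of a reduced path, whose last state need not have a silent loop.

All our examples use reductions of this kind. We designate some invisible events as *urgent*. Each of them occurs at most once on any run, and whenever it is enabled, its owners offer no other non-dummy event. The *eager model* selects the first enabled urgent event in a fixed order, and all enabled events if there is none. It clearly satisfies C1–C3.

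### 3.2 Measuring the Loss

We allow a repair to use any finite structure.

**Definition 3.5 (Faithful and adequate structures).** An *abstraction* is a finite Kripke structure in which each transition *admits* some set of strategies. It is *faithful* if, for each strategy $\sigma$ of each $B\subseteq A$, its infinite initial paths admitting $\sigma$ have exactly the traces $\mathit{Tr}(\sigma)$.

A Kripke structure is *adequate* if it satisfies exactly those next-free LTL formulas $\gamma$ for which $\langle\!\langle\emptyset\rangle\!\rangle\gamma$ holds against proactive opponents.

A faithful abstraction preserves all of sATL*. Its transitions admitting the empty strategy form an adequate structure. We prove upper bounds for the stronger notion and lower bounds for the weaker one.

An *architecture* of an AMAS is a connected graph $G$ on $\mathit{Agt}$ in which any two agents sharing an event are adjacent. A set of agents is *connected* if it induces a connected subgraph. Let $O$ be a nonempty set of *observed* agents, containing $A$ and the agents whose propositions occur in $\mathit{PV}$. Every visible event has an owner in $O$.

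**Definition 3.6 (Price).** A *$(G,c)$-instance* consists of an AMAS with architecture $G$, sets $A$ and $\mathit{PV}$ for which we can take $O=\{c\}$, and a reduced model $M'$. Its *overhead* is the least number of states of a faithful abstraction, divided by $|M'|$. The *price* of a class of instances is the supremum of their overheads.

**Theorem 3.7.** *Let $G$ be a connected graph with at least two vertices, and let $c$ be a vertex. The price of the class of all $(G,c)$-instances equals $\kappa(G,c)$, the number of connected sets containing $c$.*

We prove the upper bound in Section 4 and the lower bound in Section 5.

## 4 Paying the Price: Frozen Agents

If the owners of $E(g)$ refuse its events forever, the system leaves $M'$. We stay in $M'$ by *pretending* that one of these events was executed. We then remember the set of agents whose local states are still accurate and relevant.

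### 4.1 The Construction

For $U\subseteq\mathit{Agt}$, let $\mathit{core}(U)$ be the union of the components of $G[U]$ that meet $O$. A nonempty set $U$ is *live* if $A\subseteq U=\mathit{core}(U)$. For $O=\{c\}$, the live sets are the connected sets containing $c$.

**Definition 4.1 (Freezing abstraction).** The abstraction $K(M')$ has the states $(g,U)$, where $g$ is a state of $M'$ and $U$ is live. The label of $(g,U)$ is that of $g$. The initial state is $(\iota,\mathit{Agt})$. There are three kinds of transitions.

- **K1 (real step).** If $\alpha\in E(g)$ is inside $U$, then $(g,U)\to(T(g,\alpha),U)$. This admits $\sigma$ if $\alpha$ agrees with $\sigma$ at $g$.
- **K2 (ghost step).** Suppose that $g$ is partial, and some selection for $U\cap P(g)$ at $g$ refuses all events of $E(g)$ inside $U$. Let $U'=\mathit{core}(U\setminus P(g))$. If $U'\ne\emptyset$, then $(g,U)\to(T(g,\alpha),U')$ for each $\alpha\in E(g)$. Otherwise, there is a loop at $(g,U)$. These transitions admit all strategies.
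- **K3 (stall).** There is a loop at $(g,U)$, which admits $\sigma$ if $U$ can block at $g$ under $\sigma$.

In K2 we have $P(g)\cap A=\emptyset$ by C2. Hence $A\subseteq U'$, and $U'$ is live whenever it is nonempty.

**Example 4.2 (Receipt).** A ghost step leads from the initial state to $((\mathit{start},\mathit{ready}),\{c\})$. After $\mathit{cast}$, the voter offers only $\mathit{ack}$, which is not inside $\{c\}$. So K3 restores the lost trace.

### 4.2 Correctness

**Theorem 4.3.** *For every AMAS with explicit control, all $A$ and $\mathit{PV}$, and every reduced model $M'$, the abstraction $K(M')$ is faithful. It has at most $2^{n-|A|}|M'|$ states, and $\kappa(G,c)\,|M'|$ states if $O=\{c\}$.*

*Proof.* The counts follow from the definition. Fix a strategy $\sigma$.

**Every trace in $\mathit{Tr}(\sigma)$ occurs in $K(M')$.** Infinite runs are handled by Lemma 3.3, using real steps with $U=\mathit{Agt}$.

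For finite runs, we maintain a state $(g,U)$ and a finite $\sigma$-run $\rho$ from $g$. All events of $\rho$ are inside $U$, and $U$ can block after $\rho$ by a selection $\chi$. The path built so far, followed by $\rho$, has the required trace. Initially $(g,U)=(\iota,\mathit{Agt})$.

If $\rho$ is empty, we finish with the loop K3. If $\rho$ contains an event of $E(g)$, we take a real step with the first such event and remove it from $\rho$. For partial $g$, this is justified by Lemma 3.2(a).

Otherwise $g$ is partial, and no agent of $P(g)$ moves in $\rho$. So the restriction of $\chi$ to $U\cap P(g)$ is a selection at $g$. It refuses the events of $E(g)$ inside $U$, since all their owners lie in $U\cap P(g)$. Thus K2 applies.

The owners of an event are pairwise adjacent, so each event of $\rho$ is inside one component of $G[U\setminus P(g)]$. Delete the events that are not inside $U'$. They have no owner in $U'\cup O$, so what remains is a $\sigma$-run $\rho'$ with the same trace.

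If $U'=\emptyset$, this trace is constant, and we finish with the loop K2. Otherwise we take a ghost step and continue with $\rho'$, by Lemma 3.2(b). The agents of $U'$ end in the same local states as before, so they can block by the restriction of $\chi$.

Real steps shorten $\rho$, and ghost steps do not lengthen it. By C3, there is no infinite sequence of consecutive ghost steps. Hence the procedure finishes.

**Every trace of $K(M')$ admitting $\sigma$ is in $\mathit{Tr}(\sigma)$.** Take an infinite initial path admitting $\sigma$, and a prefix ending at $(g,U)$. We say that a ghost step from $(g_0,U_0)$ *freezes* the agents in $U_0\cap P(g_0)$. Let $F$ be the set of agents frozen so far, let $\chi_F$ collect the choices with which they were frozen, and put $Z=\mathit{Agt}\setminus(U\cup F)$. We prove three invariants.

- **(I1)** The real steps of the prefix form a $\sigma$-run from $\iota$, with the same trace as the prefix. Its last state $h$ has the label of $g$ and coincides with $g$ on $U$. Moreover, $\chi_F$ is a selection at $h$.
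- **(I2)** $Z\cap O=\emptyset$, and no edge joins $Z$ to $U$.
- **(I3)** If $h'$ is reached from $h$ without moving $F$, then $\chi_F$ refuses each event that is enabled at $h'$ and has an owner in $F$.

They hold initially. A real step moves only agents of $U$, and moves them identically in $g$ and $h$, so it preserves all three.

A ghost step leaves $h$ unchanged. Its event is invisible and has no owner in $U'$, which gives (I1). Invariant (I2) follows from the definition of $\mathit{core}$.

For (I3), let $P=U\cap P(g)$. Let $\tau$ be a run from $h$ that does not move $F\cup P$, and let $\beta$ be enabled after $\tau$. If $\beta$ has an owner in $F$, the old invariant applies.

Suppose that $\beta$ has an owner in $P$ and none in $F$. By the old (I2), $\beta$ is inside $U$, and each event of $\tau$ is inside $U\setminus P$ or inside $Z$. Let $\tau'$ consist of the events of the first kind. Since $g$ and $h$ coincide on $U$, the sequence $\tau'\beta$ is a run from $g$. No event of $\tau'$ has an owner in $P(g)$, but $\beta$ has one. By C1, $\beta\in E(g)$, so the new selection refuses it. This proves (I3).

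If the path has infinitely many real steps, (I1) gives an infinite $\sigma$-run with its trace.

Otherwise, by C3, the path eventually uses only loops K2 or K3 at one state $(g,U)$. If it uses a loop K2, then $A=\emptyset$. In that case, freeze $U\cap P(g)$ and replace $U$ by $\emptyset$. The argument above shows that (I2) and (I3) persist. In either case, we now have $A\subseteq U$ and a selection $\chi_U$ at $h$ that follows $\sigma$ and refuses all events inside $U$.

From $h$, execute events inside $Z$ for as long as possible. They are invisible and agree with $\sigma$. If this goes on forever, we obtain an infinite $\sigma$-run with the required trace.

If it stops, then by (I2) each enabled event is inside $U$ or has an owner in $F$. So $\chi_U$ and $\chi_F$, with arbitrary choices for $Z$, refuse every event. Hence $\mathit{Agt}$ can block under $\sigma$, and again the trace is in $\mathit{Tr}(\sigma)$. ∎

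**Discussion.** The abstraction stores neither the local states nor the choices of the frozen agents. Condition C1 makes that possible: a refusal checked at the moment of freezing stays valid.

**Related approaches.** Refusals are familiar from CSP (Brookes, Hoare, and Roscoe 1984). Valmari (2015) models a process that stops for good by an extra action. Valmari and Vogler (2021) freeze the actions of invisible cycles to avoid needless exploration, and we borrow their term. Here, freezing recovers behavior that the reduction has discarded.

## 5 No Structure Can Do Better

### 5.1 Two Tools

The first tool is the fooling set argument for nondeterministic automata (Birget 1992). In our examples, $c$ has enough propositions to give different labels to differently named symbols.

**Lemma 5.1.** *Let $X$ be a finite set. For $x\in X$, let $u_x,v_x$ be finite words that avoid the labels $1,\dots,m$. Put*
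$$\theta(x,y)=u_x\;1\,2\cdots m\;v_y\;\mathit{done}^\omega .$$
*Suppose that $\mathit{Tr}(\emptyset)$ contains each $\theta(x,x)$, but never both $\theta(x,y)$ and $\theta(y,x)$ for $x\neq y$. Then every adequate structure has at least $m|X|$ states.*

*Proof.* A trace $a_1\cdots a_{k-1}a_k^\omega$, with consecutive labels distinct, is defined by the next-free formula $\gamma_1$, where $\gamma_k=\mathrm G\,a_k$ and $\gamma_j=a_j\wedge(a_j\,\mathrm U\,\gamma_{j+1})$. So an adequate structure has such a trace iff $\mathit{Tr}(\emptyset)$ does.

For each $x$, take a path with trace $\theta(x,x)$. For each $t\le m$, take a state $s(x,t)$ on it with label $t$. If $s(x,t)=s(y,t')$, then $t=t'$, and exchanging suffixes gives both $\theta(x,y)$ and $\theta(y,x)$. Hence $x=y$. ∎

The second tool lets an agent check that a connected set $U$ is awake. A *tour* of $U$ from a root $r\in U$ is a closed walk from $r$ in $G[U]$ that visits all of $U$. It is empty if $U=\{r\}$. Each step is a fresh event shared by its two endpoints.

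An agent *runs* the tour by executing its own steps in order, through fresh local states that offer only its next step. Roots will start each tour at most once. Since consecutive steps share an owner, the steps occur in order and at most once. When the root has finished, so have all the other agents.

### 5.2 The Lower Bound

**Theorem 5.2.** *Let $G$ and $c$ be as in Theorem 3.7. For every $m\ge1$, there is a $(G,c)$-instance with $A=\emptyset$ and $|M'|\le m+C_G$ for which every adequate structure has at least $\kappa(G,c)\,m$ states. Here $C_G$ depends only on $G$. Each event has at most two owners, and $E(g)$ is a singleton at every partial state.*

*Proof.* Let $X$ be the family of connected sets containing $c$. For each $U\in X$, fix a *first* and a *second* tour of $U$ from $c$. Except when asleep, every agent has just one choice, consisting of all the events it offers. For adjacent agents $i\ne c$ and $j$, there is an event $\mathit{ring}_{i,j}$ shared by them.

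An agent $i\ne c$ behaves as follows.

- It starts asleep, and waking makes it *ready*.
- When ready, it offers its initial step in each tour that visits it. It also offers every $\mathit{ring}_{i,j}$, as a loop.
- Running a first tour makes it ready again. Running a second tour makes it *alert*.
- When alert, it offers a dummy event and every $\mathit{ring}_{j,i}$. The latter make it ready.

Agent $c$ starts with label *start* and goes through the following stages, linked by private events.

1. It picks $U\in X$ and runs the first tour of $U$, with label $U$.
2. It counts through $m$ states labeled $1,\dots,m$. These do not store $U$.
3. It picks $V\in X$ and runs the second tour of $V$, with label $V$.
4. It enters a state $d_V$ labeled *done*. There it offers every $\mathit{ring}_{j,c}$, leading to a state labeled *ok* with a private loop. The state $d_{\mathit{Agt}}$ also has a private loop.

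*Seriality.* A sleeping agent can wake. If nobody is asleep, then a private event of $c$ or the next step of the current tour is enabled, unless $c$ is in $d_V$ with $V\neq\mathit{Agt}$. In that case the agents outside $V$ are ready. A ready agent closest to $c$ can ring its successor on a shortest path to $c$.

*The reduced model.* Declare the wake events urgent, and let $M'$ be the eager model. It wakes all agents first. While $c$ counts, all the others are ready, which gives $m$ states. The number of remaining states does not depend on $m$.

*The traces.* Put $\theta(U,V)=\mathit{start}\;U\;1\cdots m\;V\;\mathit{done}^\omega$.

To obtain $\theta(U,U)$, wake exactly $U\setminus\{c\}$ and run both tours of $U$, with no rings. When $c$ reaches $d_U$, nobody is ready. If $U\ne\mathit{Agt}$, only wake events are enabled, and the sleepers can refuse them. If $U=\mathit{Agt}$, use the private loop.

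We claim that $\theta(U,V)\in\mathit{Tr}(\emptyset)$ implies $U\subseteq V$. Suppose that $U\not\subseteq V$, so $V\ne\mathit{Agt}$. As $U$ is connected and meets $V$, some $j\in U\setminus V$ has a neighbor in $V$. Agent $j$ is ready from the end of the first tour onwards.

While $c$ is in $d_V$, every agent of $V\setminus\{c\}$ is alert or ready. Take a path from $j$ to $c$ through $V$. The last ready agent on it can ring the next agent, and neither can refuse. So the agents cannot block.

Nor can infinitely many events occur while $c$ stays in $d_V$. Each of them would decrease the number of agents that are asleep or alert. This proves the claim.

Lemma 5.1 now gives the bound $m|X|$. ∎

As $m\to\infty$, the overhead of these instances approaches $\kappa(G,c)$. Together with Theorem 4.3, this proves Theorem 3.7.

### 5.3 Submodels Are Much Worse

Any change to conditions C1–C3 still produces a *submodel*, that is, a subgraph of $M$ with its silent loops. Such repairs have unbounded overhead already for two agents.

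**Proposition 5.3.** *Fix $n\geq2$, and let $G$ be the $n$-vertex star with center $c$. There are $(G,c)$-instances with $|M'|=\Theta(m)$ and $|M|=\Theta(m^n)$ in which every adequate submodel has at least $m^n$ states.*

*Proof.* For $i=1,\dots,n-1$, agent $c$ sends a value $v_i\in\{1,\dots,m\}$ to leaf $i$ by a shared event. It then enters a state that stores only $(i,v_i)$ and has that label. The leaf falls asleep in a state storing $v_i$. On waking, it forgets $v_i$ and offers only the loop $\mathit{ring}_{i,c}$.

Next, $c$ counts to $m$ and enters *done*. Its only choice there consists of all the rings, and they lead to *ok* as before. The model is serial and has $O(m^n)$ states. With the wake events urgent, the eager model has $\Theta(m)$ states.

For each tuple of values, the trace that displays it and ends in $\mathit{done}^\omega$ belongs to $\mathit{Tr}(\emptyset)$. It arises only if no leaf wakes. An adequate submodel therefore contains, for each of the $m^{n-1}$ tuples and each counter value, the state in which the sleeping leaves store that tuple. ∎

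**Discussion.** For fixed $n$, no submodel saves more than a constant factor on these systems, while $K(M')$ has $O(m)$ states.

Herbreteau et al. (2024) show that nearly optimal reductions cannot be computed efficiently unless P = NP. The bounds above are of a different kind: small correct structures do not exist, whatever resources are spent on finding them.

## 6 Simple Choices Are Cheaper

The proof of Theorem 5.2 uses agents that listen to many neighbors and cannot refuse any of them. This requires explicit control. In a simple AMAS, a blocked agent waits for a single event, and another graph parameter governs the price.

A *bond* of $G$ is an unordered partition of its vertices into two nonempty connected sets. Let $b(G)$ be the number of bonds. We call a reduced model *connected* if $P(g)$ is connected for each partial $g$. This holds, for example, when the events of each such $E(g)$ have a common owner. All eager models are connected.

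**Theorem 6.1.** *Let $G$ be connected, with $n\ge2$ vertices. The price of the class of $(G,c)$-instances with a simple AMAS and a connected reduced model is at least $b(G)/(n-1)$ and at most $b(G)+1$.*

### 6.1 Proof of the Upper Bound

Let $K^\circ$ be the restriction of $K(M')$ to the states $(g,U)$ in which $\mathit{Agt}\setminus U$ is empty or connected. It has $(b(G)+1)|M'|$ states. By Theorem 4.3, its traces under $\sigma$ belong to $\mathit{Tr}(\sigma)$. It contains a copy of $M'$ with $U=\mathit{Agt}$, so Lemma 3.3 covers the infinite runs. It remains to realize the trace of a finite $\sigma$-run after which $\mathit{Agt}$ can block.

We use the classical idea of following ungranted requests (Brookes and Roscoe 1991). A *chain* in $U$ at a state $d$ is a sequence of distinct agents $c=p_0,\dots,p_k$ of $U$, together with a selection $\{e_0\},\dots,\{e_k\}$ for them at $d$ that follows $\sigma$, such that:

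- for $j<k$, agent $p_{j+1}$ owns $e_j$, and $e_{j+1}\ne e_j$;
- $e_k$ has an owner outside $U$, or an owner $p_j$ with $e_j\ne e_k$.

A chain refuses every event inside $U$ that has an owner $p_j$ on it. Indeed, $p_j$ refuses the event unless it is $e_j$, and then another agent of the chain does.

A blocking selection for $\mathit{Agt}$ yields a chain. Start from $c$, and pass to an owner that refuses the current agent's event, stopping just before an agent repeats.

We maintain three objects:

- a finite initial path of $K^\circ$ admitting $\sigma$ and ending at $(g,U)$;
- a finite $\sigma$-run $\rho$ from $g$ whose events are inside $U$;
- a chain in $U$ at the last state of $\rho$.

The path followed by $\rho$ has the required trace. We repeatedly apply the first of the following cases that fits.

**Case 1: $\rho$ contains an event of $E(g)$.** Take a real step with the first such event and remove it from $\rho$.

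In the other cases, $g$ is partial or $\rho$ is empty. Either way, no agent of $P(g)$ moves in $\rho$.

**Case 2: some $\alpha\in E(g)$ inside $U$ has no owner on the chain.** Then $c$ does not own $\alpha$, so $\alpha$ is invisible. Take a real step with it, keeping $\rho$ and the chain.

In the remaining cases, the chain refuses all events of $E(g)$ inside $U$. The refusing agents belong to $P(g)$, so their choices are already available at $g$.

**Case 3: $g$ is full.** Then $\rho$ is empty. Any extension of the chain's selection to $U$ blocks, and it follows $\sigma$ because $A\subseteq\{c\}$. Finish with the loop K3.

**Case 4: $g$ is partial.** If $P(g)\subseteq U$, we first *restart*: we turn all steps of the path into real steps and replace all its live sets, including $U$, by $\mathit{Agt}$. The new path has the same trace. It admits $\sigma$, since ghost events have no owner in $A$. In this situation the chain refuses all of $E(g)$, and hence meets $P(g)$.

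With or without a restart, K2 now applies. If $c\in P(g)$, the trace of $\rho$ is constant, and we finish with the loop K2.

Otherwise, take a ghost step to $U'$, the component of $c$ in $G[U\setminus P(g)]$. Restrict $\rho$ to $U'$, as in the proof of Theorem 4.3. Cut the chain just before its first agent in $P(g)$, if there is one.

The remaining agents of the chain form a connected set that contains $c$ and avoids $P(g)$, so they lie in $U'$. If the chain was cut, its last event has an owner outside $U'$. If it was not cut, there was no restart, and its last condition persists because $U'\subseteq U$. Thus we again have a chain.

We must also check that the step stays in $K^\circ$. The set $D=(\mathit{Agt}\setminus U)\cup P(g)$ is connected: either $U=\mathit{Agt}$, or $D$ is the union of two intersecting connected sets. Since $G$ is connected, every component of $G-D$ has a neighbor in $D$. Hence $\mathit{Agt}\setminus U'$ is connected.

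If the procedure finishes, we have the required path. Otherwise, its events form an infinite $\sigma$-run of $M'$, since restarts do not alter them. By C3, this run visits full states infinitely often, and each visit shortens $\rho$ unless it is empty. Once $\rho$ is empty, all further steps are invisible. So the run has the required trace, and it gives a path of $K^\circ$ with $U=\mathit{Agt}$. ∎

### 6.2 Proof of the Lower Bound

Fix a spanning tree rooted at $c$. For each bond, let $U$ be the side containing $c$, and pick a vertex outside $U$ whose proper ancestors all lie in $U$. Some vertex $z$ is picked at least $b(G)/(n-1)$ times. Let $X$ be the family of the corresponding sets $U$, and let $Q$ be the set of proper ancestors of $z$. Thus $z\notin U$ and $Q\subseteq U$ for all $U\in X$.

For each $U\in X$, fix three tours:

- an *announcement* tour of $\mathit{Agt}$ from $c$;
- a *release* tour of $\mathit{Agt}\setminus U$ from $z$;
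- a *test* tour of $U$ from $c$.

Also fix a *relay*, consisting of one fresh event for each tree edge on the path from $z$ to $c$. Every offered event is a separate choice.

Agent $c$ acts as in Theorem 5.2, with announcement tours in stage 1 and test tours in stage 3. In *done*, it offers only the last relay event, which leads to *ok*.

Each other agent initially waits for any announcement. After running the announcement for $U$, it continues as follows.

- An agent of $U$ becomes *ready*.
- Agent $z$ falls asleep. If it wakes, it runs the release tour for $U$ and becomes ready.
- Any other agent offers only its first step of the release tour for $U$, runs that tour, and becomes ready.

Ready states do not store $U$. When ready, $z$ offers only the first relay event, after which it terminates. Any other ready agent offers a dummy event and its first step in each test tour that visits it. After a test, an agent of $Q\setminus\{c\}$ offers only its incoming relay event, then only its outgoing one, and terminates. The other tested agents, except $c$, terminate at once.

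*Seriality.* Agent $c$ can start an announcement, and the announcement can always be continued. After it, waking or the next release step is enabled until the release is complete. From then on, a private event of $c$, the next test step, or the next relay event is enabled.

*The reduced model.* Declare waking and the release steps urgent. In the eager model, the release is complete before $c$ leaves counter state 1. For each later counter state, all the other agents are ready. Hence $|M'|\le m+C'_G$, with $C'_G$ independent of $m$.

*The traces.* Define $\theta(U,V)$ as before. If $z$ stays asleep, the test of $U$ can be completed. Then only waking is enabled in *done*, and $z$ can refuse it. So $\theta(U,U)\in\mathit{Tr}(\emptyset)$.

Suppose that $V\not\subseteq U$ and $c$ reaches *done*. Some agent outside $U$ took part in the test, so $z$ has woken. Since $Q\subseteq V$, all agents of $Q$ have finished the test. Therefore, while $c$ is in *done*, the next release step or the next relay event is enabled, and its owners offer nothing else. The agents cannot block, and only finitely many events can occur before $c$ leaves *done*. So $\theta(U,V)\notin\mathit{Tr}(\emptyset)$.

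By Lemma 5.1, at least $m|X|$ states are needed. Letting $m\to\infty$ completes the proof. ∎

**Discussion.** The table compares the two settings, for one observed agent and connected reduced models. The middle column is exact also under this restriction, because Theorem 5.2 uses eager models.

| Architecture | Price with explicit control | Price with simple choices |
|---|---|---|
| Path, $c$ at an end | $n$ | at most $n$ |
| Ring | $\binom n2+1$ | between $n/2$ and $\binom n2+1$ |
| Star, $c$ at the center | $2^{n-1}$ | at most $n$ |
| Complete graph | $2^{n-1}$ | between $\frac{2^{n-1}-1}{n-1}$ and $2^{n-1}$ |

Thus the two extensions of JPS interact. Explicit control leaves the states and events of the model unchanged. Yet, combined with silent loops, it makes client–server systems exponentially more expensive to reduce in the worst case.

## 7 Small Systems Are Already Hard

The agents in Theorems 5.2 and 6.1 can have exponentially many local states. We now obtain an exponential gap for simple systems of linear size.

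### 7.1 Encoding Formulas

Let $\varphi$ be a CNF formula whose variables are $x_1,\dots,x_r$, and let $0\le k\le r$. The simple AMAS $S_{\varphi,k}$ has agents $a,c,z$, and a *register* and a *helper* for each literal $\ell$.

- The register starts *free*. It then offers $\mathit{read}_\ell$, as a loop, and $\mathit{lock}_\ell$. Once locked, it offers only $\mathit{reset}_\ell$, which frees it.
- The helper first offers only $\mathit{init}_\ell$. Afterwards it offers only $\mathit{reset}_\ell$, as a loop.
- Agent $z$ starts asleep. If it wakes, it executes all events $\mathit{init}_\ell$ in a fixed order, then $\mathit{ack}$, and terminates.
- Agent $a$ locks one of $x_j,\neg x_j$ for each $j=1,\dots,k$, storing only $j$. It then executes $\mathit{go}$ and terminates.
- Agent $c$ executes $\mathit{go}$ and locks one of $x_j,\neg x_j$ for each $j>k$, in order. It passes through a state labeled $1$. Then it reads one literal from each clause, in order, and enters *done*. There it offers only $\mathit{ack}$, which leads to *ok* and a private loop.

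Before its first lock, $c$ has label *start*. After locking or reading $\ell$, it stores only $\ell$ and its position in the program, and has label $\ell$. Its other steps are private. We take *done* to be a proposition true only in that state.

The model is serial. Agent $z$ can proceed until all helpers are initialized. After that, a locked register can be reset, and if there is none, $a$ or $c$ can move.

Declare the wake, init, and reset events urgent. The eager model initializes all helpers and then undoes every lock at once, so it has $O(|\varphi|)$ states. It is a reduced model both for $A=\emptyset$ and for $A=\{a\}$.

We regard the literals picked for locking as false. The strategies of $a$ then correspond to the assignments to $x_1,\dots,x_k$.

**Lemma 7.1.** *A run reaching done extends to an outcome path that stays there forever iff $z$ has not woken. Moreover, a sequence of locks and reads allowed by the programs of $a$ and $c$ can be executed with $z$ asleep iff every literal read is true.*

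*Proof.* Let $c$ be in *done*. If $z$ is asleep, only waking is enabled, and $z$ can refuse it. Otherwise, the next init event or $\mathit{ack}$ is enabled and cannot be refused, and only finitely many events can precede $\mathit{ack}$.

For the second claim, no reset can occur while $z$ sleeps. So exactly the registers that were not locked can be read. ∎

### 7.2 Consequences

**Theorem 7.2.** *For every $r\ge1$, there is a simple AMAS with $4r+3$ agents, $O(r)$ local states and transitions in total, and a reduced model with $O(r)$ states, for which every adequate structure has at least $2^r$ states.*

*Proof.* Take $k=0$ and $\varphi=\bigwedge_j(x_j\vee\neg x_j)$. For an assignment $x$, let $u_x$ be *start* followed by its false literals, and let $v_x$ list its true literals. By Lemma 7.1, the trace $u_x\,1\,v_y\,\mathit{done}^\omega$ is in $\mathit{Tr}(\emptyset)$ iff $x=y$. Apply Lemma 5.1 with $m=1$. ∎

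The difficulty also affects algorithms that build no structure at all.

**Theorem 7.3.** *Fix a next-free LTL formula $\gamma$. Consider deciding $\langle\!\langle A\rangle\!\rangle\gamma$, given an AMAS, a coalition $A$, and an explicit reduced model promised to satisfy C1–C3.*

1. *Against reactive opponents, the problem is in NP, and in P for $A=\emptyset$.*
2. *Against proactive opponents, it is in $\Sigma_2^p$, and in coNP for $A=\emptyset$. For $\gamma=\mathrm{GF}\neg\mathit{done}$, it is hard for these classes, even for simple AMAS with $|A|\le1$.*

*Proof.* For item 1, guess a strategy. By Lemma 3.3, it suffices to check $\gamma$ on $M'$ restricted to that strategy, with loops at the states where no enabled event agrees with it. This takes polynomial time. For $A=\emptyset$, there is nothing to guess.

For membership in item 2, guess $\sigma$ and use Theorem 4.3. The strategy fails iff the product of $K(M')$, restricted to $\sigma$, with a fixed Büchi automaton for $\neg\gamma$ has an accepting lasso. Live sets only shrink, so a path visits at most $n|M'|$ states of $K(M')$. A shortest accepting lasso therefore has polynomial length. Each of its transitions can be checked in polynomial time, given the selection required by K2 or K3. So the failure of $\sigma$ is an NP property.

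For hardness, apply Lemma 7.1. The system $S_{\varphi,k}$ satisfies $\langle\!\langle a\rangle\!\rangle\mathrm{GF}\neg\mathit{done}$ iff
$$\exists x_1\dots x_k\;\forall x_{k+1}\dots x_r\;\neg\varphi .$$
Deciding this is $\Sigma_2^p$-complete (Stockmeyer 1976). Likewise, $S_{\varphi,0}$ satisfies $\langle\!\langle\emptyset\rangle\!\rangle\mathrm{GF}\neg\mathit{done}$ iff $\varphi$ is unsatisfiable. The systems and their eager models are computable in polynomial time. ∎

## 8 Conclusions

JPS present opponent-reactiveness as an assumption that the verifier can adopt or drop while keeping the same reduction. We have shown that dropping it has a cost. For one observed agent, the worst-case factor is exactly the number of connected sets containing that agent. With simple choices and connected reductions, it is governed by the number of bonds. The freezing abstraction attains both upper bounds, while reductions to submodels can have unbounded overhead.

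**Beyond one observed agent.** Theorem 4.3 applies to any coalition and any set of propositions. We have proved it optimal for each architecture only when one agent is observed.

**Other issues.** The bounds in Theorem 6.1 differ by a factor of at most $n$, and the upper bound assumes a connected reduced model. We leave open the exact value and the need for that assumption. We have also not considered nested strategic modalities or fairness.
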